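# The AGP condition for monotone variational inequalities with nonconvex constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The Approximate Gradient Projection (AGP) condition is known to hold at solutions of variational inequalities, without constraint qualifications, in two situations: continuous operators with arbitrary $C^1$ constraints, and maximal monotone operators with convex $C^1$ constraints. We ask whether convexity is needed in the second one. It is not needed in dimensions one and two. In every higher dimension AGP can fail, even for a strongly monotone operator and a single $C^\infty$ constraint whose feasible set is one point.

We determine exactly which values of the operator at the solution guarantee AGP for all operators and constraints. In dimension at least three, a value containing no line does so if and only if every face strictly visible from the origin is a point or a compact segment. Values containing lines reduce to this case or to dimension at most two. For analytic or semialgebraic constraints, AGP holds at all solutions interior to the domain of the operator. At boundary points it can fail with one polynomial constraint in three variables.

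**Keywords:** sequential optimality conditions, approximate gradient projection, maximal monotone operators, nonconvex constraints, exposed faces.

## 1 Introduction

Sequential optimality conditions justify the stopping criteria of iterative methods. They assert that some residual can be made arbitrarily small near a solution, however degenerate the description of the feasible set may be. The AGP condition of Martínez and Svaiter [9] has this property in smooth optimization.

Gárciga Otero and Svaiter [5] carried AGP over to variational inequalities and proved two necessity theorems. In the first, the operator is continuous and the constraints may be nonconvex. In the second, the operator is maximal monotone, possibly set valued, and the constraint functions are convex. The proofs do not combine: one freezes the operator at the solution, while the other needs the penalized operator to be monotone.

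Haeser and Schuverdt [6] later treated the weaker approximate KKT condition for continuous operators. In nonsmooth optimization, approximate stationarity with nonconvex constraints has been established in considerable generality [7, 10], by arguments that minimize a penalized objective. In the negative direction, Bueno, Haeser and Rojas [3] showed that the KKT residual may stay away from zero near a generalized Nash equilibrium. There the feasible set of each player moves with the other players. To our knowledge, the case of a maximal monotone operator and a fixed system of nonconvex constraints has not been examined.

We settle this case in terms of the convex set $T(x^*)$, the value of the operator at the solution. Seen at small scales, $T$ resembles the subdifferential of the support function of $T(x^*)$. It may nevertheless rotate inside much smaller regions, and nonconvex constraints can detect this. We show that a compact face of $T(x^*)$ of dimension at most one leaves no room for such rotation. In dimension at least three, when $T(x^*)$ contains no line, any other strictly visible face leads to a counterexample. In all our counterexamples the approximate KKT condition fails as well.

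Section 2 fixes the notation and states the characterization. Sections 3 and 4 prove its positive part. Section 5 proves the negative part and gives an explicit example coming from a convex-concave function. Section 6 deals with analytic and semialgebraic constraints.

## 2 AGP for maximal monotone operators

Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone, with domain $D$, and let
$$\Omega=\{x\in\mathbb R^n\mid g_i(x)\le 0,\ i=1,\dots,p\},$$
where the $g_i$ are continuously differentiable. A point $x^*\in\Omega$ solves $VIP(T,\Omega)$ if there is $v^*\in T(x^*)$ with
$$\langle v^*,x-x^*\rangle\ge 0\qquad\forall x\in\Omega. \tag{1}$$
For $\gamma\in[-\infty,0]$, let $\Omega(x,\gamma)$ be the set of all $z$ such that
$$\min\{g_i(x),0\}+\langle\nabla g_i(x),z-x\rangle\le0\qquad\text{whenever } g_i(x)>\gamma \text{ or } g_i(x)\ge0.$$
Put $\rho(x,v,\gamma)=P_{\Omega(x,\gamma)}(x-v)-x$, where $P$ denotes orthogonal projection. As in [5], $x^*$ satisfies *AGP* if for all $\gamma\in[-\infty,0]$ and $\epsilon,\delta>0$ there are $x$ and $v\in T(x)$ with $\|x-x^*\|<\delta$ and $\|\rho(x,v,\gamma)\|<\epsilon$.

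Let $h\ge0$ be a $C^1$ function with $h(x^*)=0$. We say that $(T,h)$ satisfies the *penalty condition* at $x^*$ if for all $\epsilon,\delta>0$ there are $x$, $v\in T(x)$ and $\mu\ge0$ with
$$\|x-x^*\|<\delta,\qquad \|v+\mu\nabla h(x)\|<\epsilon .$$

**Proposition 2.1.**

1. *The penalty condition with $h=\frac12\sum_i (g_i)_+^2$ implies AGP.*
2. *If there is a single constraint $g$ and $g\ge0$, then $\|\rho(x,v,\gamma)\|=\min_{\lambda\ge0}\|v+\lambda\nabla g(x)\|$ for every $\gamma$.*

*Proof.* Item 1 is the argument of [5, 9]. The projection of $x+\mu\nabla h(x)$ onto $\Omega(x,\gamma)$ is $x$, so nonexpansiveness gives $\|\rho(x,v,\gamma)\|\le\|v+\mu\nabla h(x)\|$. In item 2, $\Omega(x,\gamma)-x$ is the polar of the ray generated by $\nabla g(x)$, and Moreau's decomposition applies. $\square$

Polar cones are always taken with the inequality $\le0$, and $B$ is the closed unit ball. For a nonempty closed convex set $K$, write
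$$\sigma(d)=\sup_{v\in K}\langle v,d\rangle,\qquad K(d)=\{v\in K\mid\langle v,d\rangle=\sigma(d)\},\qquad \Gamma=\operatorname{int}\{d\mid\sigma(d)<\infty\}.$$
If $K$ contains no line, then $\Gamma$ is nonempty and consists of those $d$ for which $K(d)$ is nonempty and bounded. The face $K(d)$, possibly empty, is *strictly visible from the origin* if $\sigma(d)<0$. We call $K$ *thin* if
$$\sigma(d)<0\quad\Longrightarrow\quad K(d)\text{ is a point or a compact segment.}$$
For instance, strictly convex compact bodies are thin. A polytope of dimension at least three is thin only if it contains the origin.

**Theorem 2.2.** *Let $K\subseteq\mathbb R^n$ be a nonempty closed convex set containing no line. The following statements are equivalent.*

1. *For every maximal monotone $T$ and all $C^1$ constraints, each solution $x^*$ of $VIP(T,\Omega)$ with $T(x^*)=K$ satisfies AGP.*
2. *The same holds for problems with a single $C^\infty$ constraint $g\geq0$ and $\Omega=\{x^*\}$.*
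3. *Either $n\le2$ or $K$ is thin.*

The proof occupies Sections 3–5. We use the following standard facts [2], [11, Chapter 12].

- The graph of $T$ is closed and its values are convex. The set $\overline D$ is convex and has the same interior as $D$. For $x\in D$, the recession cone of $T(x)$ is the normal cone $N_{\overline D}(x)$.
- On $\operatorname{int}D$, the operator $T$ is locally bounded, upper semicontinuous and almost everywhere single valued. If $T$ has a continuous selection on an open set, it equals that selection there.
- If $x^k\to x$, $v^k\in T(x^k)$ and $\|v^k\|\to\infty$, then the cluster points of $v^k/\|v^k\|$ lie in $N_{\overline D}(x)$.
- Every monotone set has a maximal monotone extension. Adding the subdifferential of a finite convex function preserves maximal monotonicity.

From now on we translate $x^*$ to the origin.

**Remark 2.3.** Excluding lines loses nothing. Let $Y$ be the lineality space of $K=T(0)$. Then $D\subseteq Y^\perp$ and $T(x)=T'(x)+Y$, where $T'(x)=T(x)\cap Y^\perp$ is maximal monotone in $Y^\perp$. The penalty conditions for $(T,h)$ and $(T',h|_{Y^\perp})$ are equivalent. Also, a counterexample $g'$ on $Y^\perp$ gives the counterexample $g(x'+y)=g'(x')+\|y\|^2$ on $Y^\perp\oplus Y$. Thus the proof below gives Theorem 2.2 for every nonempty closed convex $K$, once item 3 is read for the set $K\cap Y^\perp$ in the space $Y^\perp$.

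## 3 AGP for thin values

In this section $K=T(0)$ is nonempty and contains no line. The set $\Gamma$ is then the interior of the polar of $N_{\overline D}(0)$, so it consists of the positive multiples of points of $\operatorname{int}D$. Our aim is to replace $T$, on a suitable cone, by a gradient. The error must be small at each point, because $\mu\nabla h$ may vary arbitrarily fast.

The first lemma is a familiar property of monotone operators. We prove it in the form we need.

**Lemma 3.1.** *Let $t_k\downarrow0$ and $d^k\to d\in\Gamma$. Then $t_kd^k\in\operatorname{int}D$ for large $k$. Any sequence $v^k\in T(t_kd^k)$ is bounded, and its cluster points lie in $K(d)$.*

*Proof.* Choose $\tau,r>0$ with $\tau d+2rB\subseteq\operatorname{int}D$. The first assertion follows by convexity. Monotonicity gives
$$\langle v^k,d^k\rangle\ge\langle w,d^k\rangle\qquad\forall w\in K. \tag{2}$$
Since $T$ is bounded on $\tau d+2rB$, monotonicity also bounds $\langle v^k,(\tau-t_k)d^k+y\rangle$ from above, uniformly for $\|y\|\le r$ and large $k$. Together with (2), this bounds $\|v^k\|$. Cluster points lie in $K$ by closedness, and in $K(d)$ by (2). $\square$

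Next we show that a monotone map with values near a segment is uniformly near a gradient.

**Lemma 3.2.** *Let $U\subseteq\mathbb R^n$ be bounded and open, let $N\ge1$ be an integer, and let $F:U\to[w,w+e]+N^{-2}B$ be monotone. There is a Lipschitz function $\psi:\mathbb R^n\to\mathbb R$ with*
$$\|\nabla\psi-F\|\le(\|e\|+3)/N\qquad\text{almost everywhere in }U.$$

*Proof.* Write $F(x)=w+a(x)e+b(x)$ with $0\le a\le1$ and $\|b\|\le N^{-2}$. By monotonicity,
$$a(y)-a(x)\ge \tfrac1N\quad\Longrightarrow\quad\langle e,x-y\rangle\le\tfrac2N\|x-y\|. \tag{3}$$
For $j=1,\dots,N$ define
$$u_j(x)=\sup\left\{\langle e,x-y\rangle-\tfrac2N\|x-y\|\ \middle|\ y\in U,\ a(y)\ge\tfrac jN\right\},$$
and put $\psi=\langle w,\cdot\rangle+\frac1N\sum_j(u_j)_+$. An empty supremum contributes nothing. Otherwise $u_j$ is finite and $u_j-\langle e,\cdot\rangle$ is $2/N$-Lipschitz.

We have $u_j(x)\ge0$ if $j\le Na(x)$. By (3), $u_j(x)\le0$ if $j\ge Na(x)+1$. The gradient of $(u_j)_+$ equals $\nabla u_j$ almost everywhere on $\{u_j\ge0\}$, and vanishes almost everywhere on $\{u_j\le0\}$. Hence, for almost every $x\in U$, the vector $\nabla\psi(x)$ is within $2/N$ of $w+(k/N)e$ for an integer $k$ with $|k-Na(x)|\le1$. The estimate follows. $\square$

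Below, $\partial\phi$ denotes Clarke's subdifferential.

**Lemma 3.3.** *Let $C\ne\{0\}$ be a closed cone such that $K(d)$ is a point or a compact segment for each $d\in C\setminus\{0\}$. For every $\eta>0$ there are $\delta>0$ and a continuous function $\phi$ on $C\cap\delta B$ with*
$$|\phi(x)-\sigma(x)|\le\eta\|x\|.$$
*Moreover, at every nonzero interior point $x$ of $C\cap\delta B$, the function $\phi$ is locally Lipschitz and $\partial\phi(x)\subseteq T(x)+\eta B$.*

*Proof.* Let $\Sigma$ be the set of unit vectors of $C$, a compact subset of $\Gamma$. By Lemmas 3.1 and 3.2, each $d\in\Sigma$ admits a number $r>0$ and a Lipschitz function $\psi$ such that
$$U=\{tz\mid 0<t<r,\ \|z\|=1,\ \|z-d\|<r\}$$
lies in $\operatorname{int}D$ and $\|\nabla\psi-T\|\le\eta/3$ almost everywhere in $U$.

Choose finitely many such $(d_i,r_i,U_i,\psi_i)$ so that the open balls with centers $d_i$ and radii $r_i/2$ cover $\Sigma$. Take smooth functions $\chi_i\ge0$ on the unit sphere, supported in these balls, with sum one on $\Sigma$. Extend them to $\mathbb R^n\setminus\{0\}$ by homogeneity of degree zero.

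For small $\kappa>0$, let $Af(x)$ be the mean of $f$ over the ball $x+\kappa\|x\|B$. If $f$ is $\ell$-Lipschitz near this ball, then
$$|Af(x)-f(x)|\le\ell\kappa\|x\|,\qquad\|\nabla(Af)(x)-A(\nabla f)(x)\|\le\ell\kappa. \tag{4}$$
We take $\kappa$ and $\delta$ so small that $W=\Sigma+\kappa B\subseteq\Gamma$, and that $x+\kappa\|x\|B\subseteq U_i$ whenever $\|x\|\le\delta$ and $\chi_i(x)\ne0$. Define $\phi(0)=0$ and, for $x\neq0$,
$$\phi=A\sigma+\sum_i\chi_i\,(\psi_i-A\psi_i).$$
The gradient of $\sigma$ is bounded on a conic neighborhood of $\Sigma$, and $\|\nabla\chi_i(x)\|=O(1/\|x\|)$. Thus (4) gives $|\phi(x)-\sigma(x)|=O(\kappa)\|x\|$ and, almost everywhere in the interior of $C\cap\delta B$,
$$\nabla\phi-T=A(\nabla\sigma-T)+\sum_i\chi_i\big[(\nabla\psi_i-T)-A(\nabla\psi_i-T)\big]+O(\kappa). \tag{5}$$
The implied constants do not depend on $\kappa$, $\delta$ or $x$. Fix $\kappa$ so that both $O(\kappa)$ terms have size at most $\eta/6$.

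The sum in (5) has norm at most $2\eta/3$. The first term has norm at most
$$\frac1{\operatorname{vol}(\kappa B)}\int_W\big\|\nabla\sigma(y)-T(\|x\|y)\big\|\,dy.$$
By Lemma 3.1, the integrand is uniformly bounded for small $x$, and tends to zero as $x\to0$ wherever $\sigma$ is differentiable. After reducing $\delta$, we therefore have $\|\nabla\phi-T\|\le\eta$ almost everywhere.

Finally, $\partial\phi(x)$ is the convex hull of the limits of gradients taken outside any given null set [4, Theorem 2.5.1]. Since $T$ has closed graph and convex values, the inclusion follows. $\square$

Recall that $d$ is *tangent* to a set $S$ at $x$ if $x+t_kd^k\in S$ for some $t_k\downarrow0$ and $d^k\to d$.

**Theorem 3.4.** *Assume that $K=T(0)$ is nonempty, thin and contains no line. Let $h\ge0$ be $C^1$, with $h(0)=0$. If no $d$ with $\sigma(d)<0$ is tangent to $\{h=0\}$ at $0$, then $(T,h)$ satisfies the penalty condition at $0$. In particular, if $0$ solves $VIP(T,\Omega)$, it satisfies AGP.*

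*Proof.* The case $0\in K$ is trivial. Otherwise choose a unit vector $d$ with $\sigma(d)<0$, take any $\eta\in(0,-\sigma(d)/3)$, and apply Lemma 3.3 to
$$C=\{x\mid\sigma(x)+\eta\|x\|\le0\}.$$
By the tangency assumption, $h>0$ on $(C\cap\delta B)\setminus\{0\}$ for all small $\delta$. On $C\cap\delta B$ consider
$$\Phi(x)=\phi(x)+2\eta\|x\|+\mu h(x).$$
On the boundary of $C$ we have $\sigma(x)=-\eta\|x\|$, because $\sigma$ is continuous on $\Gamma\supseteq C\setminus\{0\}$. Hence $\Phi\ge0$ there. Fix $\mu$ so large that $\Phi\ge0$ also where $\|x\|=\delta$.

Since $\nabla h(0)=0$, we have $\Phi(td)\le t(\sigma(d)+3\eta)+o(t)<0$ for small $t>0$. So $\Phi$ attains its minimum at a nonzero interior point $x$, where
$$0\in\partial\phi(x)+2\eta\,x/\|x\|+\mu\nabla h(x).$$
Thus $\|v+\mu\nabla h(x)\|\le3\eta$ for some $v\in T(x)$, and $\eta,\delta$ can be arbitrarily small.

For the last assertion, (1) gives $\sigma(d)\ge\langle v^*,d\rangle\ge0$ for every $d$ tangent to $\Omega$ at $0$. Now use Proposition 2.1. $\square$

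## 4 AGP for planar problems

Compact convex subsets of the plane are thin, but unbounded ones need not be. To cover them we use the classical fact that a planar vector field has orthogonal trajectories. These will serve as the level curves of the missing objective function.

**Theorem 4.1.** *If $n\le2$, every solution of $VIP(T,\Omega)$ satisfies AGP, for any maximal monotone $T$ and any $C^1$ constraints.*

*Proof.* We verify the penalty condition for $h=\frac12\sum_i(g_i)_+^2$. Closed intervals are thin. By Remark 2.3 and Theorem 3.4, we may therefore assume that $n=2$, that $K=T(0)$ contains no line, and that $0\notin K$. By convexity, $\sigma$ is negative somewhere in $\Gamma$. After a rotation, $e=(0,1)\in\Gamma$ and $\sigma(e)<0$. Write $x=(\xi,s)$.

Take any $\eta\in(0,-\sigma(e))$ and let $M=T+\eta\,\partial\|\cdot\|$, so that $M(0)=K+\eta B$. It suffices to find, for every small $\delta>0$,
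$$\|x\|<\delta,\quad v\in M(x),\quad\mu\ge0\qquad\text{with}\qquad\|v+\mu\nabla h(x)\|<\eta. \tag{6}$$

*Step 1: slopes.* There are $r,L>0$ such that
$$v_2\le-(1+\|v\|)/L\qquad\text{for all } v\in M(x),\ \|x\|\le2r. \tag{7}$$
Otherwise, passing to a limit would give either an element of $M(0)$ or a unit vector of $N_{\overline D}(0)$ with nonnegative second coordinate. The first contradicts $\sigma(e)+\eta<0$, and the second contradicts $e\in\Gamma$. Reducing $r$, we also arrange that $\tau e+rB\subseteq\operatorname{int}D$ for some $\tau>0$.

Let $J_\lambda=(I+\lambda M)^{-1}$ and let $M_\lambda=(I-J_\lambda)/\lambda$ be the Yosida approximation. Recall from [2] that $M_\lambda$ is Lipschitz, $M_\lambda(x)\in M(J_\lambda x)$, $J_\lambda$ is nonexpansive, and $J_\lambda x\to x$ on $\overline D$ as $\lambda\downarrow0$. By (7), for small $\lambda$ and $\|x\|\le r$, the vector $M_\lambda(x)$ is a positive multiple of $(m_\lambda(x),-1)$, where $m_\lambda$ is Lipschitz and $|m_\lambda|\le L$.

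*Step 2: a sublevel set.* Fix $0<\delta<r/(2+2L)$. The closed convex cone
$$Q=\{x\mid\langle v^*,x\rangle+\tfrac\eta2\|x\|\le0\}$$
contains $e$ in its interior and meets $\Omega$ only at $0$. Choose $c$ with
$$0<c<\min\{h(x)\mid x\in Q,\ \|x\|=\delta\},\qquad c\notin\{h(x)\mid x\in\operatorname{bd}\overline D,\ -\nabla h(x)\in N_{\overline D}(x)\}. \tag{8}$$
This is possible because the last set is null. Indeed, $\operatorname{bd}\overline D$ is locally a Lipschitz curve, and at the points in question the derivative of $h$ along it is zero or does not exist. A Lipschitz function of one variable maps such points to a null set.

Put $S=\{x\in\overline D\mid\|x\|\le\delta,\ h(x)\le c\}$. This compact set contains $s_0e$ for some $s_0>0$.

*Step 3: a curve touching $S$.* Through each point of $S$ passes a unique solution of $u'=m_\lambda(\xi,u)$. It is defined on $[-\delta,\delta]$ and its graph lies in $rB$. Among these solutions, let $u_\lambda$ have the largest value at $0$. Distinct solutions do not meet, so $S$ lies on or below the graph of $u_\lambda$ and touches it. In particular $u_\lambda(0)\ge s_0$, and the graph has distance at least $s_0/(1+L)$ from the origin.

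We claim that this graph lies in $Q$ for small $\lambda$. Monotonicity of $M$, applied at $J_\lambda x$ and at $0$ with $w=v^*+\eta x/\|x\|\in M(0)$, gives
$$\langle M_\lambda(x),x\rangle\ge\langle w,x\rangle+\lambda\langle M_\lambda(x)-w,M_\lambda(x)\rangle\ge\langle v^*,x\rangle+\eta\|x\|-\tfrac\lambda4(\|v^*\|+\eta)^2 .$$
For small $\lambda$, this is positive at all points of the graph outside $Q$. At those points $\xi u_\lambda'-u_\lambda>0$, so $u_\lambda/|\xi|$ increases with $|\xi|$. On each side of the vertical axis, $Q$ is described by a lower bound on $s/|\xi|$, and $u_\lambda/|\xi|\to+\infty$ as $\xi\to0$. The graph therefore cannot leave $Q$.

Along a sequence $\lambda\downarrow0$, the functions $u_\lambda$ converge uniformly to a Lipschitz function $u$, and contact points converge to some $\bar x=(\bar\xi,u(\bar\xi))\in S\cap Q$. The set $S$ lies on or below the graph of $u$. By (8), $\|\bar x\|<\delta$.

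*Step 4: the contact point.* The set
$$C=N_{\overline D}(\bar x)\cup\{tv\mid t>0,\ v\in M(\bar x)\}$$
is a closed convex cone. Indeed, $M(\bar x)$ is either empty, or misses the origin and has recession cone $N_{\overline D}(\bar x)$. Let $\Delta$ be the set of $d$ such that $\langle w,d\rangle<0$ for all $w\in C\setminus\{0\}$. By Step 1, $e\in\Delta$, so $\Delta$ is dense in the polar of $C$.

No $d\in\Delta$ is tangent to $S$ at $\bar x$. To see this, note that the cluster points of $(m_\lambda(x),-1)$ as $x\to\bar x$ and $\lambda\downarrow0$ belong to $C$. Hence there is $\kappa>0$ with $m_\lambda(x)d_1\le d_2-\kappa$ for $x$ near $\bar x$ and small $\lambda$. Integrating and passing to the limit,
$$u(\bar\xi+td_1)\le u(\bar\xi)+t(d_2-\kappa)\qquad\text{for small }t\ge0.$$
As $u$ is Lipschitz, points of the form $\bar x+td+o(t)$ lie strictly above its graph, and so outside $S$.

Suppose that $\bar x\in\operatorname{int}D$. Then $M(\bar x)$ is compact, hence thin, and its support function is negative exactly on $\Delta$. The zero set of $(h-c)_+^2$ coincides with $S$ near $\bar x$. Theorem 3.4 thus applies at $\bar x$ to $M$ and $(h-c)_+^2$. The gradient of this function is a nonnegative multiple of $\nabla h$, which gives (6).

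Suppose that $\bar x\in\operatorname{bd}\overline D$. For $d\in\Delta$ we have $\bar x+td\in\overline D$ for small $t>0$. Since $d$ is not tangent to $S$, it follows that $h(\bar x)=c$ and $\langle\nabla h(\bar x),d\rangle\ge0$. By the bipolar theorem, $-\nabla h(\bar x)\in C$. By (8), this vector is not in $N_{\overline D}(\bar x)$. It is therefore a positive multiple of an element of $M(\bar x)$, and (6) holds at $\bar x$. $\square$

## 5 Failure of AGP in the remaining cases

Let $d,e_1,e_2$ be linearly independent, and consider the ellipse
$$z(\alpha)=d+(\cos\alpha-1)e_1+(\sin\alpha)e_2 .$$
We call it an *$\epsilon$-vortex* of an operator $T$ if it lies in the interior of the domain and, for all $\alpha$ and all $v\in T(z(\alpha))$,
$$\langle v,d\rangle<-\epsilon\|d\|,\qquad\langle v,z'(\alpha)\rangle<-\epsilon\|z'(\alpha)\|. \tag{9}$$
Its *size* is $\|d\|+\|e_1\|+\|e_2\|$.

A vortex gives a descent path that starts at the origin and ends in a closed loop. Trapping orbits in this way is the idea of Wilson's plug [12]. A related phenomenon is that, from dimension three on, stability of a zero of a vector field does not determine its index [1]. No result from these papers is needed.

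**Proposition 5.1.** *Let $T$ be maximal monotone with $0\in D$. Assume that, for some $\epsilon>0$, it has $\epsilon$-vortices of arbitrarily small size. Then there is a $C^\infty$ function $g\ge0$, vanishing only at $0$, such that $0$ does not satisfy AGP for the constraint $g\le0$.*

*Proof.* Fix an $\epsilon$-vortex. Write $x=sd+(\xi-1)e_1+\zeta e_2+y$, with $y$ orthogonal to $d,e_1,e_2$, and put
$$q(x)=(\xi^2+\zeta^2-1)^2+\|y\|^2,\qquad X(x)=-\zeta e_1+\xi e_2 .$$
The ellipse is $\{q=0,\ s=1\}$, and $X=z'$ on it. At the origin, $q=s=0$. By upper semicontinuity, for small $\tau>0$ the set $\{q\le\tau,\ |s-1|\le\tau\}$ lies in $\operatorname{int}D$, and (9) holds throughout it with $X$ in place of $z'$.

Choose smooth functions $\beta_1,\beta_2:\mathbb R\to[0,1]$, both equal to $1$ near $0$. Require $\beta_1$ to be supported in $[-1,1+\tau]$ and nondecreasing on $(-\infty,1]$, and $\beta_2$ to vanish on $[\tau,\infty)$. The function $\beta=\beta_1(s)\beta_2(q)$ equals $1$ near the origin. For small $\tau$, its support lies in the ball about $0$ of radius three times the size of the vortex. We claim that
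$$\|v-\lambda\nabla\beta(x)\|\ge\epsilon\qquad\text{for } x\in\operatorname{supp}\beta,\ v\in T(x),\ \lambda\ge0. \tag{10}$$
If $s<1$, monotonicity between $x$ and $x+(1-s)d$ gives $\langle v,d\rangle<-\epsilon\|d\|$, while $\langle\nabla\beta,d\rangle\ge0$. If $s\ge1$, then $\langle v,X\rangle<-\epsilon\|X\|$, while $\langle\nabla\beta,X\rangle=0$. This proves (10). In particular, $0\notin T(0)$.

Using smaller and smaller vortices, we obtain such functions $\beta^k$ whose supports shrink to $\{0\}$, with $\operatorname{supp}\beta^{k+1}\subseteq\operatorname{int}\{\beta^k=1\}$. Define
$$g=\sum_k c_k(1-\beta^k),$$
with $c_k>0$ so small that the $k$-th term has $C^k$ norm at most $2^{-k}$. Then $g$ is $C^\infty$, nonnegative, and vanishes only at $0$.

At each point, at most one $\nabla\beta^k$ is nonzero. Where one is, (10) gives $\|v+\lambda\nabla g(x)\|\ge\epsilon$. Elsewhere this norm equals $\|v\|$, which stays away from zero near the origin because $0\notin T(0)$ and the graph is closed. Proposition 2.1 completes the proof. $\square$

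It remains to produce vortices while prescribing $T(0)$. Let $K$ be nonempty, closed, convex and without lines. A *block* is a compact monotone set $G\subseteq\Gamma\times\mathbb R^n$ such that
$$\langle v,x\rangle>\sigma(x)\qquad\forall(x,v)\in G.$$
A compact set $E\subseteq\mathbb R^n$ is *below* $G$ if $\langle v',x\rangle<\langle v,x\rangle$ for all $v'\in E$ and $(x,v)\in G$. Compactness gives two observations.

(a) For small $\eta>0$, every compact subset of $K+\eta B$ is below $G$.

(b) If $G'$ is a block whose range is below $G$, then $G\cup\{(tx',v')\mid(x',v')\in G'\}$ is a block for all small $t>0$.

For (b), note that $\langle v-v',x-tx'\rangle$ tends to $\langle v-v',x\rangle>0$ uniformly as $t\downarrow0$.

**Lemma 5.2.** *Assume that $n\ge3$ and that $K$ is not thin. There is $\epsilon>0$ with the following property. For every block $G$ there is a block $G'$, with range below $G$, which is the graph of an affine map restricted to a compact set and has an $\epsilon$-vortex.*

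*Proof.* Take a unit vector $e$ violating thinness, and put $m=-\sigma(e)/2>0$. We first find a unit vector $d\in\Gamma$ and vectors $w,a_1,a_2,b_1,b_2$ with
$$\sigma(d)<\langle w,d\rangle\le-m,\qquad\langle a_i,d\rangle=\langle w,b_i\rangle=0,\qquad\langle a_i,b_j\rangle=\delta_{ij}. \tag{11}$$
We also require that
$$E=\{w+\zeta a_1-\xi a_2\mid\xi^2+\zeta^2\le4\}$$
be below $G$, and that $\|b_1\|+\|b_2\|\le\ell$ with $\ell$ independent of $G$.

*Case $e\in\Gamma$.* Then $K(e)$ has dimension at least two. So it contains a set $\{w_0+\zeta a_1-\xi a_2\mid\xi^2+\zeta^2\le4\}$, with $a_1,a_2$ independent and orthogonal to $e$. Take $d=e$ and $w=w_0+\eta e$, where $\eta\in(0,m]$ is small enough for (a) to apply. The vectors $w,a_1,a_2$ are independent for every $\eta\in[0,m]$. Hence $b_1,b_2$ can be chosen with a bound independent of $\eta$.

*Case $e\notin\Gamma$.* Then $e$ is a boundary point of the convex cone $\{\sigma<\infty\}$. So there is a unit vector $\nu\perp e$ with $\langle\nu,x\rangle<0$ on $\Gamma$. By convexity of $\sigma$, there are unit vectors $d\in\Gamma$ arbitrarily close to $e$ with $\sigma(d)<-m$. Choose one so close that some unit vector $\nu'\perp d$ satisfies $\langle\nu',x\rangle<0$ for all $(x,v)\in G$. Since $n\ge3$, there is a unit vector $a_2$ orthogonal to $d$ and $\nu'$. For $R\ge1$ put
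$$a_1=R\nu',\qquad w=-md+3R\nu',\qquad b_1=\frac{\nu'}R+\frac{3d}m,\qquad b_2=a_2 .$$
Then (11) holds, and we may take $\ell=2+3/m$. The elements of $E$ are $-md+(3+\zeta)R\nu'-\xi a_2$, with $3+\zeta\ge1$. Hence $E$ is below $G$ for large $R$.

In both cases, for $r>0$ define
$$\xi(x)=1+\frac{\langle a_1,x\rangle}r,\qquad\zeta(x)=\frac{\langle a_2,x\rangle}r,\qquad F(x)=w+\zeta(x)a_1-\xi(x)a_2 .$$
The linear part of $F$ is skew-symmetric, so $F$ is monotone. Let $G'$ be its graph over
$$V=\{x\mid\xi(x)^2+\zeta(x)^2\le4,\ \|x-d\|\le\sqrt r\}.$$
The range of $G'$ lies in $E$, and $\langle v,d\rangle=\langle w,d\rangle>\sigma(d)$ for all $v\in E$. So $G'$ is a block for small $r$.

By (11), the vectors $d$, $e_1=rb_1$ and $e_2=rb_2$ are independent. For small $r$ their ellipse lies in $\operatorname{int}V$. Along it $\xi=\cos\alpha$ and $\zeta=\sin\alpha$, whence
$$\langle F,d\rangle\le-m,\qquad\langle F,z'\rangle=-r,\qquad\|z'\|\le r\ell.$$
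Any positive $\epsilon<\min\{m,1/\ell\}$ will do. $\square$

**Theorem 5.3.** *Let $n\ge3$, and let $K$ be a nonempty closed convex set that contains no line and is not thin. There are a maximal, strongly monotone operator $T$ with $T(0)=K$ and a $C^\infty$ constraint $g\ge0$ such that $\Omega=\{0\}$ and the solution $0$ of $VIP(T,\Omega)$ does not satisfy AGP.*

*Proof.* Choose a sequence of unit vectors $d^k\in\Gamma$, every tail of which is dense among the unit vectors of $\Gamma$, and choose $w^k\in K(d^k)$. Starting from the empty block, we build an increasing sequence of blocks. At step $k$ we use (b) twice.

First we adjoin a rescaled copy of the block given by Lemma 5.2. Rescaling preserves (9), so we may make its vortex of size less than $1/k$. Then we adjoin a rescaled copy of the block $\{(d^k,w^k+\eta_kd^k)\}$, where $\eta_k\in(0,1/k)$ is small enough for (a) to apply.

By the definition of a block, the union of all these blocks with $\{0\}\times K$ is monotone. Let $T$ be a maximal monotone extension. If $v\in T(0)$, then $\langle v,d^k\rangle\le\sigma(d^k)+1/k$ for all $k$. Hence $\langle v,\cdot\rangle\le\sigma$ on $\Gamma$, and by convexity everywhere. This proves $T(0)=K$.

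Near each vortex, $T$ has the corresponding affine map as a continuous selection, so it coincides with that map. Proposition 5.1 now provides $g$. Finally, replacing $T$ by $T+I$ changes neither $T(0)$ nor the failure of AGP at $0$. $\square$

*Proof of Theorem 2.2.* Item 1 clearly implies item 2. Theorem 5.3 shows that item 2 implies item 3. Theorems 3.4 and 4.1 show that item 3 implies item 1. $\square$

**Remark 5.4.** The feasible set in Theorem 5.3 is convex. If it is described by $\|x\|^2\le0$, then AGP holds by [5, Theorem 4.2]. With the description $g\le0$, the KKT residual $\|v+\lambda\nabla g(x)\|$ has a positive lower bound over all $x$ near $0$, $v\in T(x)$ and $\lambda\ge0$. Thus a stopping test on this residual, with small tolerance, rejects a whole neighborhood of the unique solution.

The same failure occurs for an explicit zero-sum game.

**Example 5.5.** Let $H$ be a smooth convex function on $\mathbb R$, with $H(t)=t^2/2$ on $[-3,3]$ and $H''$ of compact support. Let $\chi$ be smooth, supported in $(-3,3)^2$, and equal to $\xi\zeta$ on $[-2,2]^2$. Put
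$$\Psi(\xi,\zeta)=H(\xi)-H(\zeta)+\kappa\chi(\xi,\zeta),$$
with $\kappa\in(0,1)$ so small that $\Psi_{\xi\xi}\ge\frac12$ and $\Psi_{\zeta\zeta}\le-\frac12$ on the support of $\chi$. For $x_3\ne0$ define
$$\mathcal L(x)=x_3^2\,\Psi(\xi,\zeta)+cx_3^2-x_3,\qquad \xi=1+x_1/x_3^2,\quad\zeta=x_2/x_3^2 .$$
Its gradient is $(\Psi_\xi,\Psi_\zeta,2x_3(R+c)-1)$, where $R=\Psi-(\xi-1)\Psi_\xi-\zeta\Psi_\zeta$. The functions $\Psi_\xi$, $\Psi_\zeta$ and $R$ are bounded, and the first term of $\mathcal L$ is even in $x_3$. So $\mathcal L$ extends to a locally Lipschitz function on $\mathbb R^3$, concave in $x_2$.

With $\omega=a/x_3-2(\xi-1)b$, the second derivative of $\mathcal L$ in the direction $(a,0,b)$ is
$$\Psi_{\xi\xi}\,\omega^2-4\zeta\Psi_{\xi\zeta}\,\omega b+(4\zeta^2\Psi_{\zeta\zeta}+2R+2c)\,b^2 .$$
This is nonnegative for large $c$, because $\zeta^2\Psi_{\zeta\zeta}$ is bounded and $\Psi_{\xi\zeta}$ vanishes off the support of $\chi$. The first and third partial derivatives extend continuously across $x_3=0$ where $x_1\neq0$. Hence $\mathcal L$ is convex in $(x_1,x_3)$.

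The saddle operator $T$ of this finite convex-concave function is maximal monotone and everywhere defined [11, Chapter 12]. Where $\xi^2+\zeta^2<4$,
$$T(x)=\big(\xi+\kappa\zeta,\ \zeta-\kappa\xi,\ -1+O(x_3)\big).$$
For small $t>0$, the vectors $d=(0,0,t)$, $e_1=(t^2,0,0)$ and $e_2=(0,t^2,0)$ therefore define a $\kappa/2$-vortex. Proposition 5.1 applies.

## 6 AGP for analytic constraints

The constraint built in Proposition 5.1 has features at infinitely many scales. At interior points of the domain, no analytic or semialgebraic constraint can replace it.

**Theorem 6.1.** *Let $T$ be maximal monotone on $\mathbb R^n$, and let $x^*\in\operatorname{int}D$ solve $VIP(T,\Omega)$. If the $C^1$ functions $g_i$ are all real analytic near $x^*$, or all semialgebraic, then $x^*$ satisfies AGP.*

*Proof.* Let $x^*=0$ and $h=\frac12\sum_i(g_i)_+^2$. Let $\ell>0$ bound the norms of the values of $T$ near $0$. Given $\eta>0$, put $\kappa=\eta/(2\ell+2\eta)$. For all small $\delta>0$,
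$$\langle\nabla h(x),x\rangle>-\kappa\|\nabla h(x)\|\,\|x\|\qquad\text{if }\|x\|\le\delta,\ h(x)>0. \tag{12}$$
This is a standard use of the curve selection lemma [8], by which each point in the closure of a semianalytic set is the endpoint of an analytic arc in that set. If (12) failed for every $\delta$, there would be an analytic arc with $x(0)=0$ that violates it for all small $t>0$. The angle between $x(t)$ and $x'(t)$ tends to zero, so $h(x(t))$ would be nonincreasing for small $t$. This contradicts $h(x(t))>0=h(0)$.

On $\delta B$, the operator $T+(\eta/\delta)I+\mu\nabla h$ is upper semicontinuous with nonempty compact convex values. By Kakutani's theorem, its variational inequality on this ball has a solution $x$. That is,
$$v+\eta'x/\delta+\mu\nabla h(x)=0,\qquad v\in T(x),\quad\eta'\ge\eta,$$
with $\eta'=\eta$ if $\|x\|<\delta$. In that case $\|v+\mu\nabla h(x)\|<\eta$, as required.

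Suppose that $\|x\|=\delta$. We have $\mu\|\nabla h(x)\|\le\ell+\eta'$, and $\nabla h=0$ where $h=0$. So monotonicity and (12) give
$$\langle v^*,x\rangle/\delta\le\langle v,x\rangle/\delta\le-\eta'+\kappa(\ell+\eta')\le-\eta'/2 .$$
Hence $\eta'\le2\ell$ and $\mu\|\nabla h(x)\|\le3\ell$. Moreover, $x$ lies in the compact set $\{\|x\|=\delta,\ \langle v^*,x\rangle\le-\eta\delta/2\}$. This set misses $\Omega$, so by (12) $\nabla h$ does not vanish on it. For large $\mu$ we have a contradiction. Thus the penalty condition holds, and Proposition 2.1 applies. $\square$

Convex constraints need no interiority assumption [5, Theorem 4.2]. For polynomial constraints the assumption cannot be removed. By Theorem 4.1, the dimension in the next result is the smallest possible.

**Theorem 6.2.** *There is a maximal monotone operator $T$ on $\mathbb R^3$ such that, for the single constraint*
$$g(\xi,s,t)=(s-\xi^2)^2+t^4\big((\xi+t)^2+t^2\big)\le0,$$
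*the origin solves $VIP(T,\Omega)$ and does not satisfy AGP.*

*Proof.* Define an operator on $\mathbb R^2$ by
$$M(\xi,s)=\begin{cases}\{(\xi_+^2/s,\,-\xi_+^3/s^2)\}&\text{if }s>0,\\ \{0\}\times(-\infty,0]&\text{if }s=0,\ \xi\le0,\\ \emptyset&\text{otherwise.}\end{cases}$$
On the half-plane $s>0$ it is $C^1$, and the quadratic form of its Jacobian at $(a,b)$ is $(2\xi_+/s)(a-\xi_+b/s)^2\ge0$. Also,
$$\big\langle M(\xi,s)-(\alpha,\beta),\,(\xi-\xi_0,s)\big\rangle=-\xi_0\xi_+^2/s-\alpha(\xi-\xi_0)-\beta s .$$
This is nonnegative for all $\xi$ and all $s>0$ exactly when $\xi_0\le0$, $\alpha=0$ and $\beta\le0$. So $M$ is monotone and cannot be enlarged on the line $s=0$. Continuity prevents enlargement where $s>0$, and the ray $M(0,0)$ prevents it where $s<0$. Hence $M$ is maximal monotone, and so is
$$T(\xi,s,t)=\big(M(\xi,s)+\partial\varphi(\xi,s)\big)\times\{1\},\qquad\varphi(\xi,s)=(-\xi)_+ .$$
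The set $\Omega$ is the parabola $\{s=\xi^2,\ t=0\}$, and (1) holds at the origin with $v^*=(0,0,1)$.

Suppose that AGP holds. By Proposition 2.1 there are sequences $(\xi,s,t)\to0$, $v\in T(\xi,s,t)$ and $\lambda\ge0$, whose indices we omit, with $v+\lambda\nabla g\to0$. Put $y=\xi+t$, $f(\xi,t)=t^4(y^2+t^2)$ and $E=v_1+2\xi v_2$. Then
$$v_2+2\lambda(s-\xi^2)\to0,\qquad\lambda f_t\to-1,\qquad E+\lambda f_\xi\to0. \tag{13}$$
In particular $t\ne0$ eventually. The ratio
$$R=\frac{f_\xi}{f_t}=\frac{yt}{2y^2+yt+3t^2}$$
satisfies $|R|\le\frac13$, so (13) gives $E-R\to0$. Passing to a subsequence, we may assume that $\xi$ has constant sign.

If $\xi=0$, then $E\le0$ and $R=\frac16$, a contradiction.

If $\xi<0$, then $v_1=-1$. Either $s>0$ and $v_2=0$, or $s=0$ and both summands in the first relation of (13) are nonpositive. Thus $v_2\to0$ and $E\to-1$, contradicting $|R|\le\frac13$.

If $\xi>0$, then $s>0$. With $\theta=\xi^2/s$ we have $E=\theta-2\theta^2\le\frac18$. Since $E$ is bounded, so is $\theta$. Along any subsequence with $\xi/t\to0$ we would have $R\to\frac16>\frac18$; hence $t=O(\xi)$. Therefore $f_t=O(\xi^5)$, and $\lambda\xi^3\to\infty$ by (13). Multiplying the first relation of (13) by $\xi$ gives
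$$2\lambda\xi^3(\theta^{-1}-1)-\theta^2\to0 .$$
So $\theta\to1$ and $E\to-1$, which again contradicts $|R|\le\frac13$. $\square$
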